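# Nearly Tight Coreset Bounds for the Planar Bernoulli Kernel Spatial Scan Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel spatial scan statistic (KSSS) of Han, Matheny and Phillips (2019) replaces Kulldorff's disks with decaying kernels. It scales to large data through a coreset, a random subset of $\tilde O(1/\varepsilon^2)$ points that preserves the normalized log-likelihood ratio within $\varepsilon$. In this work we find the smallest possible size of such a subset, up to logarithmic factors. We treat the Bernoulli model in the plane, for every continuous log-concave radial kernel with a mild regularity condition at its peak.

The answer is set by the kernel's tail. It is $\tilde\Theta(1/\varepsilon)$ for the Gaussian kernel, but $\tilde\Theta(\varepsilon^{-6/5})$ for the Epanechnikov kernel, and $\tilde\Theta(\varepsilon^{-(2s+4)/(2s+3)})$ for $(1-\|x\|^2)_+^s$ with any $s>0$. The lower bounds need only one bandwidth, and the upper bounds hold for all centers and bandwidths at once. These bounds are for unweighted subsets. With weights, the optimal size is $\tilde\Theta(1/\varepsilon)$ for every Lipschitz kernel in the class.

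## 1 Introduction

We determine how far a planar data set can be thinned without changing its Bernoulli kernel spatial scan statistic. For compactly supported kernels, the logarithm in the likelihood undoes part of the smoothing, and this forces exponents that do not appear in density estimation.

Recall that a spatial scan statistic [Kul97] takes a point set $B$ with labels $m(x)\in\{0,1\}$ and looks for a region where *measured* points, those with $m(x)=1$, are unusually common. In the KSSS [HMP19] the region is a kernel $K$ with values in $[0,1]$. A point is measured with probability $q+(p-q)K(x)$, and $K$ is scored by the log-likelihood ratio $\Phi(K)$, maximized over the rates $p$ and $q$.

The algorithms of [HMP19] become independent of $|B|$ by running on a random subset. Their bound for preserving $\Phi$ within $\varepsilon$ on $k$ kernels, with failure probability $\delta$, is $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log(k/\delta))$ points. We ask what the best subset can do.

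**Introducing the Tail Width.** When $q$ is small, a measured point contributes about $\log(q+pK(x))$. For $p$ near $1$, this changes by a constant across the thin ring where $K\approx q$, however gentle $K$ itself is there. Let $w$ be the relative width of that ring. At resolutions coarser than $w$, the likelihood sees a disk with a hard boundary.

A small $q$ also means that only about a $q$ fraction of the data can be measured points in or beyond the ring. So a subset of size $k$ has about $qk$ of them. Their discrepancy grows like that of disks, as $(qk)^{1/4}$, until it saturates at $w^{-1/2}$. Balancing these gives $qw^{3/2}=\varepsilon$ and $k=w^{-1/2}/\varepsilon$. We prove that this calculation gives the right answer.

| Kernel | Unweighted | Weighted |
|---|---|---|
| Gaussian, Laplace | $\tilde\Theta(\varepsilon^{-1})$ | $\tilde\Theta(\varepsilon^{-1})$ |
| Triweight, tricube | $\tilde\Theta(\varepsilon^{-10/9})$ | $\tilde\Theta(\varepsilon^{-1})$ |
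| Biweight | $\tilde\Theta(\varepsilon^{-8/7})$ | $\tilde\Theta(\varepsilon^{-1})$ |
| Epanechnikov, triangle | $\tilde\Theta(\varepsilon^{-6/5})$ | $\tilde\Theta(\varepsilon^{-1})$ |

*Table 1: Optimal worst-case coreset sizes for the planar Bernoulli KSSS.*

**Related Work on Coresets and Kernels.** Sampling for scan statistics with binary regions has been studied extensively, for example in [MP18, NMMP26]. For counting points in disks, the optimal subset size is $\tilde\Theta(\varepsilon^{-4/3})$ [Bec87, MWW93]. Such subsets also approximate radial kernels [JKPV11], and with a little care this gives $\tilde O(\varepsilon^{-4/3})$ for the KSSS. We know of no earlier lower bound for the KSSS.

The closest work is by Phillips [Phi13]. He showed that $\tilde O(1/\varepsilon)$ unweighted points preserve a planar density estimate for the Gaussian, triangle and Epanechnikov kernels alike; see also [PT20, Tai22]. Our Gaussian bound is in that spirit, and we adapt his matching argument. Our lower bound shows that his conclusion fails for the KSSS with the other two kernels. A gap between weighted and unweighted coresets is known in a different, minimax model of density estimation [TLR21].

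We borrow several other ideas. The Fourier decay of disks drives Beck's lower bounds [Bec87]. Spectral encoding arguments give sketching lower bounds in [LWW20]. Size-sensitive crossing numbers come from [HS11, SZ13], and our weights follow the sensitivity method [LS10].

**Our contributions, and their challenges.** Section 2 states a formula for the optimal size in terms of the tail width.

Section 3 proves the lower bound. Here $\Phi$ is not a sum over the data, since $p$ and $q$ are refitted for every kernel and every subset. We construct data sets on which $\Phi$ is a convolution up to a second-order error. A coreset could still cheat by over-representing the rare measured points, and we rule this out with one extra cluster.

Section 4 proves the upper bounds. The fitted rates force the sharp part of the likelihood to involve few points, and we find one coloring that exploits both this and the smoothness of the remainder. Supporting lemmas are proved in Appendix A.

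## 2 Derivation of the Coreset Size

**The statistic.** A data set is a finite labeled multiset in $\mathbb R^2$. We view it as a pair of measures $\mu=(\mu_1,\mu_0)$, one for each label, giving every point mass $1/|B|$. We also allow other finite measures. For $K:\mathbb R^2\to[0,1]$ and $g=q+(p-q)K$, set
$$\ell_\mu(p,q,K)=\int\log g\,d\mu_1+\int\log(1-g)\,d\mu_0,$$
$$\ell^*_\mu(K)=\sup_{0\le q\le p\le1}\ell_\mu(p,q,K),\qquad \Phi_\mu(K)=\ell^*_\mu(K)-\ell^*_\mu(0).$$
This is the Bernoulli statistic of [HMP19], with their convention $p\ge q$ and the normalization used in their error bounds.

A profile $\kappa$ defines the kernels $K(x)=\kappa(\|x-c\|/r)$. A nonempty subset $S\subseteq B$ is an *$\varepsilon$-coreset* if $|\Phi_S(K)-\Phi_B(K)|\le\varepsilon$ for all centers $c$ and bandwidths $r$. In a *weighted* coreset, the points of $S$ may have any positive masses summing to $1$.

Throughout, $L=\log(1/\varepsilon)$, and $\tilde O$ hides powers of $L$. Constants may depend on $\kappa$, and $\varepsilon$ is below a threshold depending on $\kappa$.

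**Admissible kernels.** We call $\kappa$ *admissible* if two conditions hold.

1. $\kappa=e^{-V}$, where $V$ is a convex increasing bijection from some $[0,y_\infty)$ onto $[0,\infty)$. We allow $y_\infty=\infty$, and otherwise set $V=\infty$ from $y_\infty$ on.
2. For some constant $A$, we have $yV'(y)\le A\,V(y)$ whenever $0<V(y)\le1$. Here $V'$ is the left derivative.

The second condition excludes kernels that are infinitely flat at the peak.

**The tail width.** Let $\rho=V^{-1}$, which is concave with $\rho(0)=0$, and define
$$w(\lambda)=\frac{\rho(\lambda+1)}{\rho(\lambda)}-1 .$$
By concavity, $w$ is continuous and nonincreasing, and $0<w(\lambda)\le1/\lambda$. So there is a unique $\lambda_\varepsilon$ with $e^{-\lambda_\varepsilon}w(\lambda_\varepsilon)^{3/2}=\varepsilon$. It increases to infinity as $\varepsilon\to0$, and $1\le\lambda_\varepsilon\le L$ for small $\varepsilon$. Put
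$$N(\varepsilon)=\varepsilon^{-1}w(\lambda_\varepsilon)^{-1/2}=\varepsilon^{-4/3}e^{-\lambda_\varepsilon/3}.\tag{1}$$
Then $\varepsilon^{-1}\le N(\varepsilon)\le\varepsilon^{-4/3}$, and
$$N(\varepsilon)\le(\varepsilon'/\varepsilon)^{4/3}N(\varepsilon')\qquad\text{for }\varepsilon'\ge\varepsilon.\tag{2}$$

**Theorem 2.1.** *Let $\kappa$ be admissible.*

*(a) Every planar data set has an $\varepsilon$-coreset of size $O(N(\varepsilon)L^4)$.*

*(b) For each fixed bandwidth $r$, some planar data set has no $\varepsilon$-coreset with fewer than $\Omega(N(\varepsilon)/L^6)$ points. This holds even if the coreset may repeat points and need only be accurate at bandwidth $r$.*

**Theorem 2.2.** *Let $\kappa$ be admissible and Lipschitz. Every planar data set has a weighted $\varepsilon$-coreset of size $\tilde O(1/\varepsilon)$, and some require size $\Omega(1/\varepsilon)$.*

**Standard kernels.** The Gaussian and Laplace kernels are admissible with $w(\lambda)=\Theta(1/\lambda)$, so $N(\varepsilon)=\Theta(\sqrt L/\varepsilon)$.

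The profile $(1-y^a)_+^s$ is admissible for $a\ge1$ and $s>0$, with $A=ae^{1/s}$. It has $\rho(\lambda)=(1-e^{-\lambda/s})^{1/a}$ and $w(\lambda)=\Theta(e^{-\lambda/s})$. Hence
$$N(\varepsilon)=\Theta\big(\varepsilon^{-(2s+4)/(2s+3)}\big).$$
This profile is Lipschitz for $s\ge1$, which gives Table 1. Every exponent strictly between $1$ and the disk exponent $4/3$ occurs for some $s$.

**The level-set form.** Fix $K$. Let $D_\lambda=\{K\ge e^{-\lambda}\}$, a closed disk, and let $O_\lambda$ be its complement. For $0<q\le p<1$, put $g_\lambda=q+(p-q)e^{-\lambda}$ and
$$\sigma_1(\lambda)=\frac{(p-q)e^{-\lambda}}{g_\lambda},\qquad\sigma_0(\lambda)=\frac{(p-q)e^{-\lambda}}{1-g_\lambda}.$$
Differentiating $\log g_\lambda$ and $\log(1-g_\lambda)$ shows that
$$\log g=\log q+\int_0^\infty\sigma_1(\lambda)\mathbf 1_{D_\lambda}\,d\lambda,\qquad
\log(1-g)=\log(1-q)-\int_0^\infty\sigma_0(\lambda)\mathbf 1_{D_\lambda}\,d\lambda.\tag{3}$$
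Both $\sigma_1$ and $\sigma_0$ are nonincreasing. If $p,q\in[\delta,1-\delta]$, each has integral at most $\log(1/\delta)$. Moreover
$$\sigma_1(\lambda)\le\min\{1,e^{-\lambda}/g_\lambda\},\qquad\sigma_0(\lambda)\le2e^{-\lambda}\ \text{ for }\lambda\ge1.\tag{4}$$

## 3 Lower Bounding the Coreset Size

We build many data sets whose statistics are far apart, and show that there are too few small coresets to serve them all. Rescaling the data changes the bandwidth, so we are free to choose $r$.

We use two stability facts from Lemma A.2. Changing $K$ by $\delta$ in sup norm changes $\Phi$ by at most $2\delta$. Changing the mass of each label in each disk by at most $\varepsilon^2$ changes $\Phi$ by at most $\varepsilon$.

### 3.1 Isolated Points

**Lemma 3.1.** *Some data set has no weighted $\varepsilon$-coreset with fewer than $k=\lfloor1/(12\varepsilon)\rfloor$ points.*

*Proof.* Put one measured point at each of $k$ locations, and $k$ unmeasured points at one more. Space the locations so that a kernel centered at one is at most $\varepsilon/4$ at the others.

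Center $K$ at a measured point $x$. The rates $p=1$, $q=1/2$ and stability give $\Phi_B(K)\ge(\log2)/(2k)-\varepsilon/2>3\varepsilon$. If $S$ omits $x$, then $\Phi_S(K)\le\varepsilon/2$. ∎

### 3.2 The Hard Data Sets

Let $\varepsilon'=C_1L^2\varepsilon$, for a large absolute constant $C_1$ fixed below. Set
$$\lambda=\lambda_{\varepsilon'},\qquad u=e^{-\lambda},\qquad h=w(\lambda),\qquad r=1/\rho(\lambda).$$
Then $uh^{3/2}=\varepsilon'$ and $u\ge\varepsilon'$. Both $u$ and $h$ tend to $0$ with $\varepsilon$.

The kernel $K_c$ with center $c$ equals $u$ at distance $1$. By concavity of $\rho$, it is at most $e^{-3}u$ from distance $1+3h$ on, and at most $\varepsilon$ from distance $L$ on. Let $\bar K_c=K_c\mathbf 1[K_c>\varepsilon]$.

Choose $T\in[4L,5L]$ to be a multiple of $h$. Let $Q_0=[-T/2,T/2)^2$ and $Q=[-T,T)^2$, and tile $Q_0$ by square cells of side $h$. For a vector $\xi$ with one entry per cell, let $b_\xi$ be the $T$-periodic function that takes these values on the cells. With $v=(20h,0)$, define
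$$\Delta f(x)=f(x+v)-2f(x)+f(x-v),\qquad f_\xi=\tfrac14\Delta b_\xi,\qquad\gamma=\frac{u}{4T^2}.$$
For a sign vector $\xi$, we have $|f_\xi|\le1$ and $\int_Qf_\xi=0$. The probability measure $\mu^\xi$ has three parts:

- measured mass $u$, spread over $Q$ with density $\gamma(1+f_\xi)$;
- measured mass $u$ at a point $z_1$;
- unmeasured mass $1-2u$ at a point $z_0$.

The sets $Q$, $\{z_1\}$ and $\{z_0\}$ are fixed at mutual distance at least $3L$.

### 3.3 Linearizing $\Phi$

Let $F_q=\log\big(1+\bar K_0(1-q)/q\big)$. This function is radial and nonincreasing, and it vanishes from distance $L$ on.

**Lemma 3.2.** *There are $q_0\in[u,2u]$ and a number $\Phi_0$ such that, for all sign vectors $\xi$ and all $c\in Q_0$,*
$$\Phi_{\mu^\xi}(\bar K_c)=\Phi_0+(\Psi\xi)(c)+O(\gamma h^2),\qquad\text{where }\ \Psi\xi=\gamma\,f_\xi*F_{q_0}.$$

*Proof.* The support of $\bar K_c$ lies in $Q$ and contains no unmeasured mass, so $p=1$ is optimal. The log-likelihood is then $H(q)+E(q)$, where
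$$H(q)=2u\log q+(1-2u)\log(1-q)+\gamma\int F_q,\qquad E(q)=\gamma\,(f_\xi*F_q)(c).$$
Neither $H$ nor the null likelihood depends on $c$ or $\xi$. We have
$$-\partial_qF_q=\frac{\bar K_0}{q\,(q+(1-q)\bar K_0)}\in[0,1/q].$$
So the derivatives of both $H$ and $H+E$ lie between $\frac uq-\frac{1-2u}{1-q}$ and $\frac{2u}q-\frac{1-2u}{1-q}$. Both functions are therefore maximized in $[u,2u]$.

Let $q_0$ maximize $H$. The function
$$H(q)-u\log q=(1-2u)\log(1-q)+\gamma\int_Q\log\big(q+(1-q)\bar K_0\big)$$
is concave. Hence $H''\le-1/(4u)$ on $[u,2u]$.

For $q$ in this interval, $-\partial_qF_q$ is a positive mixture of indicators of disks of radius at most $L$, with total weight at most $1/u$. For any such disk $D$,
$$\Big|\int_Df_\xi\Big|\le\tfrac14\|\Delta\mathbf 1_D\|_1=O(Lh).$$
Thus $|E'|\le e_1$ for some $e_1=O(\gamma Lh/u)$, and
$$0\le\max(H+E)-H(q_0)-E(q_0)\le\max_y\Big(e_1y-\frac{y^2}{8u}\Big)=2ue_1^2=O(\gamma h^2).$$
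The last step uses $\gamma L^2\le u$. ∎

### 3.4 Separating the Data Sets

View $\Psi$ as a linear map from the Euclidean space of vectors $\xi$ to functions on $Q_0$. Give the latter the root-mean-square norm $\|\cdot\|$.

**Lemma 3.3.** *With absolute constants, $\|\Psi\|_{\rm HS}=\Omega(\gamma h^{3/2})$ and $\|\Psi\|_{\rm op}=O(\gamma h^{5/2}\sqrt L)$.*

*Proof.* Write $F=F_{q_0}$, so that $\Psi\xi=\frac\gamma4\,b_\xi*\Delta F$.

On the unit disk, $F\ge\log(1+(1-2u)/2)\ge1/3$. From distance $1+3h$ on, $F\le\bar K_0/u<0.05$. Consider the annular sector of points $x$ with $1+3h\le\|x\|\le1+9h$ and polar angle in $[-\pi/3,\pi/3]$. For small $h$, these points satisfy
$$\|x-v\|^2\le(1+9h)^2-20h+400h^2\le1.$$
So $\Delta F(x)\ge F(x-v)-2F(x)\ge0.2$ on the sector.

It follows that $\mathbf 1_{\rm cell}*\Delta F\ge0.2h^2$ on a set of area $\Omega(h)$. The support of this convolution has diameter less than $T$, so its periodic copies do not overlap. Summing over the $(T/h)^2$ cells gives
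$$\|\Psi\|_{\rm HS}^2=\Omega\big((T/h)^2\cdot T^{-2}\cdot\gamma^2h^5\big)=\Omega(\gamma^2h^3).$$

For the operator norm, recall that the Fourier transform of a disk of radius $R$ is $O(\sqrt R\,\|\omega\|^{-3/2})$ at frequency $\omega$. The function $F$ is a positive mixture of disks of radius at most $L$, with total weight $F(0)\le L$. So convolution with $\Delta F$ multiplies each Fourier coefficient of $b_\xi$ by a factor of magnitude
$$O\big(\min\{1,h^2\|\omega\|^2\}\,L^{3/2}\|\omega\|^{-3/2}\big)=O(L^{3/2}h^{3/2}).$$
The claim follows from Parseval's identity and $\|b_\xi\|=(h/T)\|\xi\|_2$. ∎

We now apply a small-ball inequality [RV13, Corollary 2.4]. For any matrix $\Psi$, any vector $Y$ and uniformly random signs $\xi$, it states that
$$\Pr\big[\|\Psi\xi-Y\|<\tfrac12\|\Psi\|_{\rm HS}\big]\le2\exp\big(-\Omega(\|\Psi\|_{\rm HS}^2/\|\Psi\|_{\rm op}^2)\big).$$
Projecting onto the finite-dimensional range of our $\Psi$, we get for every fixed function $Y$ that
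$$\Pr\big[\|\Psi\xi-Y\|<\tfrac12\|\Psi\|_{\rm HS}\big]\le2\exp\big(-\Omega(1/(h^2L))\big).\tag{5}$$

Since $\gamma h^{3/2}\ge C_1\varepsilon/100$, we can fix $C_1$ so that $6\varepsilon<\frac14\|\Psi\|_{\rm HS}$. For small $\varepsilon$, the error $O(\gamma h^2)$ in Lemma 3.2 is also below $\frac14\|\Psi\|_{\rm HS}$.

### 3.5 Counting Coresets

**Discretizing.** Cut $Q$ into equal squares of side between $\varepsilon^3/2$ and $\varepsilon^3$. Let $G$ be the set of their centers, so $|G|\le\varepsilon^{-7}$. Move the mass of $\mu^\xi$ in each square to its center. A circle meets $O(T/\varepsilon^3)$ squares, so the mass of any disk changes by at most $\varepsilon^2/2$.

A large enough sample from the resulting measure changes the mass of each label in each disk by at most a further $\varepsilon^2/2$. Call this data set $B^\xi$. By stability, every $\varepsilon$-coreset $S$ of $B^\xi$ satisfies
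$$|\Phi_S(\bar K_c)-\Phi_{\mu^\xi}(\bar K_c)|\le6\varepsilon\quad\text{for all }c.\tag{6}$$

**Lemma 3.4.** *Only an $O(uL)$ fraction of the points of such a coreset $S$ lie in $Q$.*

*Proof.* Let $\alpha,\beta,\zeta$ be the fractions of $S$ in $Q$, at $z_1$ and at $z_0$. We may assume $\alpha>0$.

A truncated kernel centered at $z_1$, or at distance $1$ from $z_1$, vanishes on $Q$ and at $z_0$. Its value $\tau$ at $z_1$ is $1$ or $u$, respectively. Write $\Phi[\tau]$ for its statistic. Again $p=1$ is optimal, and the log-likelihood is
$$\beta\log\big(q+(1-q)\tau\big)+\alpha\log q+\zeta\log(1-q).$$
This exceeds the null log-likelihood at the same $q$ by $\beta\log\big(1+\tau(1-q)/q\big)$.

The log-likelihood increases in $q$ as long as $(1-q)/q>\zeta/\alpha$. So its maximizer has $(1-q)/q\le\zeta/\alpha$, and $\Phi_S[u]\le\beta u\zeta/\alpha$. On the other hand, taking $q=1-\zeta$ gives $\Phi_S[1]\ge\beta\log\frac1{1-\zeta}\ge\beta\zeta$. Hence
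$$\alpha\,\Phi_S[u]\le u\,\Phi_S[1].$$

For $\mu^\xi$, taking $q=2u$ gives $\Phi[u]\ge u/3$. Also $\Phi[1]\le-\ell^*(0)=O(uL)$. Since $u\ge C_1L^2\varepsilon$, (6) gives $\Phi_S[u]\ge u/4$ and $\Phi_S[1]=O(uL)$. Therefore $\alpha=O(uL)$. ∎

*Proof of Theorem 2.1(b).* Suppose every $B^\xi$ has a coreset of size at most $k$. We may assume $k\le\varepsilon^{-2}$.

Such a coreset is determined by its multiplicities at $z_0$ and $z_1$, together with a multiset of $O(uLk)$ points of $G$. So at most $\exp(O(L+uL^2k))$ different coresets occur.

If $S$ is a coreset for $B^\xi$, then by (6) and Lemma 3.2 the function $Y(c)=\Phi_S(\bar K_c)-\Phi_0$ satisfies $\|\Psi\xi-Y\|<\frac12\|\Psi\|_{\rm HS}$. So (5) bounds the fraction of sign vectors that one $S$ can serve. All of them must be served, which forces
$$L+uL^2k=\Omega\big(1/(h^2L)\big).$$

If $hL$ is below a small constant, this gives $k=\Omega(1/(uh^2L^3))=\Omega(N(\varepsilon')/L^3)$. Otherwise $N(\varepsilon')=O(1/\varepsilon)$, and Lemma 3.1 already gives a stronger bound. Finally, $N(\varepsilon')=\Omega(N(\varepsilon)/L^{8/3})$ by (2). ∎

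## 4 Computing the Coresets

We first replace $B$ by a subset of $n\le\varepsilon^{-5}$ points that preserves the mass of each label in each disk within $\varepsilon^2$ [VC71]. By Lemma A.2 this costs error at most $\varepsilon$. From now on, $\mu$ is this smaller data set. It suffices to reach error $O(\varepsilon)$, since (2) lets us rescale $\varepsilon$.

### 4.1 Thinning

A *ramp of width* $t\in(0,1]$ is a function
$$\psi(x)=\min\big\{1,\ (1-\|x-c\|/R)_+/t\big\},$$
with any center $c$ and radius $R$. Lemma A.3 gives a $\pm1$ coloring that is balanced on all ramps and all disk complements at once. We use it for repeated halving.

> **Algorithm 1: Thin$(P,\eta)$**
> Give each point of $P$ mass $\eta_0=1/n$.
> While $2\eta_0\le\eta$: color $P$ by Lemma A.3, discard the points colored $-1$, and double $\eta_0$.
> Return $P$, with mass $\eta_0$ on each point.

The final mass exceeds $\eta/2$ and depends only on $n$ and $\eta$.

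**Lemma 4.1.** *Let $\mu'$ and $\nu'$ be the input and output measures of* Thin$(P,\eta)$*, and let $\chi=\mu'-\nu'$. For an absolute constant $C$, put $\theta=CL^3\eta$ and $\bar\eta=CL^4\eta$.*

*(i) $|\chi(\mathbb R^2)|\le\theta$, and $|\int\psi\,d\chi|\le\theta t^{-1/2}$ for every ramp of width $t$.*

*(ii) Let $O$ be the complement of a closed disk, and let $y\le y'$ be the two numbers $\mu'(O),\nu'(O)$. Then $y'\le2(y+\bar\eta)$ and $y'-y\le2\bar\eta^{3/4}(y+\bar\eta)^{1/4}$.*

*Proof.* One round changes the measure by $\eta_0$ times the coloring. So (i) follows from Lemma A.3 and a geometric sum.

If $O$ has mass $a$ before a round and $a'$ after it, then Lemma A.3 gives $|a'-a|=O(L^3\eta_0^{3/4}a^{1/4})$. Since $|a'^{3/4}-a^{3/4}|\le|a'-a|/\max\{a,a'\}^{1/4}$, the $3/4$ power of the mass changes by $O(L^3\eta_0^{3/4})$. Summing over rounds gives $y'^{3/4}-y^{3/4}\le\bar\eta^{3/4}$, which implies both parts of (ii). ∎

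**Restricting the rates.** Let $\nu$ be a thinned version of $\mu$, and let $\chi_b=\mu_b-\nu_b$. We will always have $|\chi_b(\mathbb R^2)|=O(\varepsilon/L)$.

Call rates *tame* for a measure if $\varepsilon\le q\le p\le1-\varepsilon$ and the measured mass of $O_\lambda$ is at most $4g_\lambda$ for all $\lambda$. By Lemma A.1, both $\mu$ and $\nu$ have tame rates that attain $\ell^*$ within $8\varepsilon$.

In (3), the constant terms contribute $O(\varepsilon)$ to $\ell_\mu-\ell_\nu$, and these are the only terms in the null likelihood. Rescaling $\nu$ to total mass $1$ also costs $O(\varepsilon)$, because $|\ell^*|$ is at most $\log2$ per unit mass. It therefore suffices to prove that
$$\Big|\int_0^\infty\sigma_b(\lambda)\,\chi_b(D_\lambda)\,d\lambda\Big|=O(\varepsilon),\qquad b=0,1,\tag{7}$$
for every kernel and all rates that are tame for $\mu$ or for $\nu$.

**Using the ramps.** Let $W(\lambda)=\max\{A,1/w(\lambda)\}^{1/2}$. Suppose $\chi$ satisfies Lemma 4.1(i) and $\sigma\ge0$ is nonincreasing. Lemma A.4 shows that
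$$\Big|\int_0^a\sigma\,\chi(D_\lambda)\,d\lambda\Big|\le\theta\,W(a)\int_0^a\sigma\,d\lambda,\tag{8}$$
$$\Big|\int_i^{i+1}\sigma\,\chi(D_\lambda)\,d\lambda\Big|\le2\theta\,(i+1)\,W(i+1)\,\sigma(i).\tag{9}$$

### 4.2 Unweighted Coresets

*Proof of Theorem 2.1(a).* Let $N=N(\varepsilon)$. Thin the measured and unmeasured points separately, both with $\eta=1/(NL^4)$. All surviving points have the same mass, and there are $O(NL^4)$ of them. We have $\theta=O(1/(NL))$ and $\bar\eta=O(1/N)=O(\varepsilon)$.

Split the integral (7) at $\lambda_\varepsilon$. By (8) and (1), the lower part is
$$O\big(\theta L\,w(\lambda_\varepsilon)^{-1/2}\big)=O(\varepsilon).$$

In the upper part, use $|\chi_b(D_\lambda)|\le\theta+|\chi_b(O_\lambda)|$. The term $\theta$ contributes at most $\theta L=O(\varepsilon)$.

For measured points, tameness, $g_\lambda\ge\varepsilon$ and Lemma 4.1(ii) give $|\chi_1(O_\lambda)|=O(N^{-3/4}g_\lambda^{1/4})$. By (4),
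$$\sigma_1g_\lambda^{1/4}\le(\sigma_1g_\lambda)^{1/4}\le e^{-\lambda/4}.$$
For unmeasured points, $|\chi_0(O_\lambda)|=O(N^{-3/4})$ and $\sigma_0\le2e^{-\lambda}$.

In both cases the remaining integral is $O(N^{-3/4}e^{-\lambda_\varepsilon/4})$. This equals $O(\varepsilon)$ by (1). ∎

### 4.3 Weighted Coresets

With weights we can thin more gently the few measured points that can ever lie in a sharp ring.

*Proof of Theorem 2.2.* The lower bound is Lemma 3.1, so we prove the upper bound.

Since $\kappa$ is Lipschitz, $\rho(i+1)-\rho(i)=\Omega(e^{-i})$. Also $\rho(i)\le i\rho(1)$. So $W(i)=\tilde O(e^{i/2})$ for $1\le i\le I$, where $I=\lceil2L\rceil$.

**Choosing the weights.** For integers $1\le i\le I$ and $0\le j\le L$, consider all kernels, of any center and bandwidth, with $\mu_1(O_i)\le12e^{-j}$. Let $U_{ij}$ be the set of measured points lying in $O_{i+1}$ for at least one of these kernels.

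The disk $D_{i+1}$ is the $(1+w(i))$-dilate of $D_i$. So Lemma A.5 covers $U_{ij}$ by $O(w(i)^{-1/2})$ of the sets $O_i$, and
$$\mu_1(U_{ij})=\tilde O(e^{i/2-j}).$$
Define
$$s(x)=1+\sum_{i,j}e^{j-i/2}\,\mathbf 1[x\in U_{ij}].$$
Then $\int s\,d\mu_1=\tilde O(1)$ and $s\le\varepsilon^{-O(1)}$.

Split the measured points into $O(L)$ groups $M_k=\{2^k\le s<2^{k+1}\}$. Let $\eta=\varepsilon/L^{C_2}$, for a large constant $C_2$. Thin $M_k$ with parameter $\eta2^{-k}$, and thin the unmeasured points with parameter $\eta$. By Lemma 4.1(i), the number of survivors is
$$O\Big(\eta^{-1}\Big(1+\int s\,d\mu_1\Big)+L^4\Big)=\tilde O(1/\varepsilon).$$

**Bounding the error.** Fix a kernel, and rates that are tame for $\mu$ or $\nu$. Then
$$\mu_1(O_\lambda)\le12g_\lambda\quad\text{for all }\lambda.\tag{10}$$
For rates tame for $\mu$, this is immediate. For rates tame for $\nu$, summing Lemma 4.1(ii) over the groups gives $\mu_1(O_\lambda)\le8g_\lambda+4CL^4\eta\le12g_\lambda$.

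The range $\lambda\ge I$ contributes $O(\varepsilon)$ to (7), since $\sigma_b\le e^{-\lambda}/\varepsilon$. On $[0,I]$, the unmeasured points contribute $\tilde O(\eta)$, by (8) on $[0,1]$ and by (9) and (4) beyond it.

Now fix a group $M_k$, with error measure $\chi$ and $\theta=\tilde O(\eta2^{-k})$. By (8), the interval $[0,2]$ contributes $O(\theta)$. For an integer $2\le i<I$ there are two cases.

- If $M_k$ misses $O_i$, then $\chi(D_\lambda)=\chi(\mathbb R^2)$ on $[i,i+1]$. The interval contributes at most $\theta$.
- Otherwise take $x\in M_k\cap O_i$, and take $j$ with $e^{-j-1}<g_{i-1}\le e^{-j}$. By (10), $x\in U_{i-1,j}$, so $e^{j-i/2}<2^{k+1}$. By (4), $\sigma_1(i)\le\sigma_1(i-1)\le e^{j+2-i}$. Then (9) bounds the contribution by $\tilde O(\theta e^{j-i/2})=\tilde O(\eta)$.

Summing over intervals and groups gives $\tilde O(\eta)$, where the hidden power of $L$ does not depend on $C_2$. Taking $C_2$ large proves (7). ∎

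## 5 Conclusion

In this work, we determined the coreset size of the planar Bernoulli KSSS for admissible kernels, up to logarithmic factors. For the Gaussian kernel, the $\tilde O(1/\varepsilon^2)$ bound of [HMP19] improves to $\tilde O(1/\varepsilon)$, and no polynomial factor further. For the standard compactly supported kernels, an unweighted subset must be polynomially larger than this. It is therefore also polynomially larger than a weighted subset needs to be.

The superlinear lower bound concerns subsets of the data that preserve $\Phi$ at every center. It says nothing about synthetic points, or about summaries of the maximum alone. We have not optimized construction time or logarithmic factors. We also leave open higher dimensions, the Poisson and Gaussian models, and weighted coresets for non-Lipschitz kernels.

## A Approximation Lemmas for the Bernoulli KSSS

### A.1 Stability of $\Phi$

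For $\delta\le1/4$, *clipping* applies the map $y\mapsto\delta+(1-2\delta)y$ to both rates. It moves them into $[\delta,1-\delta]$. Both $g$ and $1-g$ keep at least a $1-2\delta$ fraction of their values, so $\ell$ drops by at most $4\delta$ per unit mass.

The next lemma is a one-sided form of an identity in [HMP19]. It remains valid when the optimal rates lie on the boundary.

**Lemma A.1.** *Let $\mu$ be finitely supported, with total mass at most $2$. For every $K$ there are rates $\varepsilon\le q\le p\le1-\varepsilon$ with $\ell_\mu(p,q,K)\ge\ell^*_\mu(K)-8\varepsilon$ and $\mu_1\{g\le y\}\le4y$ for all $y>0$.*

*Proof.* Start from optimal rates. Moving them toward $(1,1)$ is feasible, so the derivative in that direction is nonpositive:
$$\int\frac{1-g}{g}\,d\mu_1-\mu_0(\mathbb R^2)\le0.$$
Thus $\int g^{-1}d\mu_1\le2$. Clipping with $\delta=\varepsilon$ at most doubles this integral. Now apply Markov's inequality. ∎

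**Lemma A.2.** *Let $\mu$ and $\nu$ have total mass $1$.*

*(i) If $\|K-K'\|_\infty\le\delta$, then $|\Phi_\mu(K)-\Phi_\mu(K')|\le2\delta$.*

*(ii) If $|\mu_b(D)-\nu_b(D)|\le\varepsilon^2$ for both labels and all closed disks $D$, then $|\Phi_\mu(K)-\Phi_\nu(K)|\le\varepsilon$ for every admissible kernel $K$.*

*Proof.* (i) Given rates for $K$, apply $y\mapsto(y+\delta)/(1+2\delta)$ to get rates for $K'$. Then $g'\ge g/(1+2\delta)$ and $1-g'\ge(1-g)/(1+2\delta)$. So $\ell^*_\mu(K')\ge\ell^*_\mu(K)-2\delta$, and the reverse follows by symmetry.

(ii) Letting the disk grow, the hypothesis also holds for the whole plane. Clip with $\delta=\varepsilon^2$ and use (3). The total error is $O(\varepsilon^2L)$, which is at most $\varepsilon$. ∎

### A.2 A Coloring for Ramps and Disks

We use three published results.

- **Combining colorings** [MNT20]. A real matrix with $k\ge2$ rows satisfies $\gamma_2\le O(\log k)\cdot\mathrm{herdisc}$ and $\mathrm{herdisc}\le O(\sqrt{\log k})\cdot\gamma_2$. Here $\gamma_2$ is the factorization norm and herdisc is the hereditary discrepancy. When matrices are stacked, $\gamma_2^2$ is subadditive.
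- **Shallow partitions** [Mat92]. For $1\le j<n$, any $n$ points in $\mathbb R^3$ can be split into classes of size between $j$ and $2j$ with the following property. A plane with at most $j$ points on one side, and none on it, splits only $O(\log n)$ classes.
- **Low-crossing matchings** [CW89]. Any $j$ points in the plane can be matched, with at most one left over, so that every circle separates $O(\sqrt j)$ pairs.

**Lemma A.3.** *Let $P$ be a planar multiset of at most $n$ points, where $n\ge2$. There is a coloring $\chi:P\to\{\pm1\}$ such that, for every disk complement $O$ and every ramp $\psi$ of width $t$,*
$$|\chi(P)|=O(\log^3n),\qquad|\chi(P\cap O)|=O\big(|P\cap O|^{1/4}\log^3n\big),\qquad\Big|\sum_{x\in P}\chi(x)\psi(x)\Big|=O\big(t^{-1/2}\log^3n\big).$$

*Proof.* We define $O(\log n)$ matrices with columns indexed by $P$.

For each power of two $j\le2n$, one matrix has the rows $j^{-1/4}\mathbf 1_{P\cap O}$ with $|P\cap O|\le j$. There are $O(n^3)$ such rows.

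For the last matrix, group the ramps by the vector $(\lfloor n\psi(x)\rfloor)_{x\in P}$. This vector is determined by the signs of at most $n^2$ quadratic polynomials in $(c,R,tR)$, so there are $n^{O(1)}$ groups [War68]. From each group choose a ramp whose width is at least half the supremum of the widths in that group. Include $\sqrt t\,\psi$ as a row for each chosen ramp, and add the all-ones row. The colored sums of two ramps in one group differ by at most $1$, so it suffices to control these rows.

We claim that each matrix has hereditary discrepancy $O(\log n)$. Given this, each has $\gamma_2=O(\log^2n)$. Their stack then has $\gamma_2=O(\log^{5/2}n)$ and discrepancy $O(\log^3n)$, which proves the lemma.

To prove the claim, fix $P'\subseteq P$ and a partial matching of $P'$. Give each pair opposite random colors, and color the unmatched points at random. By Hoeffding's inequality and a union bound, it suffices that every row $a$ satisfies
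$$\sum_{\text{pairs }xy}(a(x)-a(y))^2+\sum_{\text{unmatched }x}a(x)^2=O(\log n).\tag{11}$$

**Disk complements.** A small perturbation makes the points distinct and preserves all subsets cut off by disks. Lift the points to the paraboloid, so that disk complements become halfspaces. Take a shallow partition with parameter $j$, or a single class if $|P'|\le j$. Use a low-crossing matching within each class.

A complement with at most $j$ points splits $O(\log n)$ classes and wholly contains at most one more. Each of these classes adds $O(j^{-1/2}\sqrt j)=O(1)$ to (11).

**Ramps.** Match greedily, always joining the closest two remaining points. Then endpoints of different pairs of length at least $l$ are at distance at least $l$.

Scale so that $R=1$. The ramp is $(1/t)$-Lipschitz, and it varies only on an annulus of width $t$. We bound the sum of $(\psi(x)-\psi(y))^2$ over pairs, by length.

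- Pairs of length at most $t/\sqrt n$ contribute at most $1$ in total.
- Among pairs of length greater than $2$, at most one has an endpoint in the unit disk. The others contribute nothing.
- For $l\le2$, a contributing pair with length in $[l,2l)$ has its endpoints within $2l$ of the annulus. By comparing areas, there are $O((t+l)/l^2)$ such pairs. Each contributes at most $\min\{1,4l^2/t^2\}$.

Each of the $O(\log n)$ dyadic scales between $t/\sqrt n$ and $t$ thus contributes $O(1/t)$. A scale $l\ge t$ contributes $O(1/l)$, and these sum to $O(1/t)$. Multiplying by $t$ and adding the one possible unmatched point proves (11). The all-ones row satisfies (11) trivially. ∎

### A.3 From Ramps to Level Sets

**Lemma A.4.** *Let $\chi$ be a finitely supported signed measure with $|\int\psi\,d\chi|\le\theta t^{-1/2}$ for all ramps. For every admissible kernel and every $a>0$,*
$$\Big|\int_0^a\chi(D_\lambda)\,d\lambda\Big|\le\theta\,a\,W(a).$$
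*Consequently, (8) and (9) hold.*

*Proof.* Let $R=r\rho(a)$ and $\phi(y)=a-V(\rho(a)(1-y))$ for $y\in[0,1]$. Then
$$\int_0^a\mathbf 1_{D_\lambda}(x)\,d\lambda=\phi\big((1-\|x-c\|/R)_+\big).$$
The function $\phi$ is concave and increasing, with $\phi(0)=0$. So $\phi(y)=\int\min\{1,y/t\}\,d\pi(t)$ for a positive measure $\pi$ on $(0,1]$, where
$$\int d\pi=\phi(1)=a,\qquad\int t^{-1}d\pi=\phi'(0)=\rho(a)V'(\rho(a)).$$

For $a\le1$, admissibility bounds $\phi'(0)$ by $Aa$. For $a\ge1$, convexity gives $V'(\rho(a))\le1/(\rho(a+1)-\rho(a))$, so $\phi'(0)\le1/w(a)$. In both cases $\phi'(0)\le aW(a)^2$.

By Cauchy–Schwarz, $\int t^{-1/2}d\pi\le aW(a)$. Integrating the ramp bound against $\pi$ proves the first claim.

A nonincreasing $\sigma\ge0$ on an interval is a positive mixture of indicators of its initial subintervals. On $[0,a]$ this gives (8), because $W$ is nondecreasing. On $[i,i+1]$ the mixture has weight at most $\sigma(i)$, and each subinterval is a difference of two intervals starting at $0$. This gives (9). ∎

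### A.4 Covering Outlying Points

**Lemma A.5.** *Let $\mathcal D$ be a family of closed disks and let $0<w\le1$. Let $U$ be a finite set, each point of which lies outside the concentric $(1+w)$-dilate of some disk in $\mathcal D$. Then the complements of $O(w^{-1/2})$ disks of $\mathcal D$ cover $U$.*

*Proof.* Keeping one disk for each point of $U$, we may assume $\mathcal D$ is finite. Let $X$ be the intersection of its disks. If $X$ is empty, Helly's theorem gives at most three disks with empty intersection, and these suffice.

Otherwise let $R$ be the smallest radius, so that $X$ has diameter at most $2R$. Dudley's theorem [Dud74] says that a planar convex body of diameter $O(R)$ is contained in a convex polygon with $O(\sqrt{R/\delta})$ edges that lies within distance $\delta$ of the body. Apply it with $\delta=wR/2$ to the $(wR/2)$-neighborhood of $X$.

The closed outer halfplane of each edge misses $X$. By Helly's theorem, it already misses the intersection of at most two of the disks. Keep these disks for every edge.

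The intersection of the kept disks lies in the polygon, and hence within distance $wR$ of $X$. It is therefore contained in every dilated disk, so it contains no point of $U$. ∎
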